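\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Bb}{\overline{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{A Short Proof of the Coding Theorem\\ for Noisy Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Simon's coding theorem for noisy computations and of its converse. The setting is the original one: finite alphabets, AMS and ergodic processes, and injective encoding of typical blocks. Codes come from one greedy selection and the converse from one sum. The asymptotic equipartition property is the only result that these proofs import. Two conventions of the original proofs are made explicit. First, a rate below capacity is achieved for suitably matched source-function pairs, not for all pairs. Second, the converse, obtained here in strong form, concerns codes whose desired and actual outputs are jointly typical. Examples show that the statements are false in general without these conventions.
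\end{abstract}

\section{Introduction and related works}

A faulty computing device can be protected by adding components, as von Neumann showed \cite{VonNeumann56}, or by coding its inputs. Elias asked whether the second method has a capacity in Shannon's sense \cite{Elias58}. For bitwise operations such as AND on separately encoded operands, and under restrictions on the decoder, the answers were negative \cite{Elias58,PetersonRabin59,Winograd62,Ahlswede84}. Positive answers were given by Winograd and Cowan for devices whose noise depends only on the correct result \cite{WinogradCowan63}, and by Nazer and Gastpar for computation over multiple access channels \cite{NazerGastpar07}.

Simon considered a general device $F$ intended to compute a function $f$. He introduced the capacity
$$
C_f(F)=\sup_X\left[\Hb(X)-\Hb(f(X)|F(X))\right],
$$
first for memoryless devices \cite{Simon10}, then for asymptotically mean stationary (AMS) and ergodic ones \cite{Simon11}. The main result of \cite{Simon11}, its Theorems 2 and 3, is that input rates below $C_f(F)$ are achievable and rates above it are not.

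The direct proof in \cite{Simon11} applies Feinstein's theorem to a virtual channel $f^{-1}F$, lifts the resulting code to the inputs of $F$, and counts the conditionally typical inputs above each codeword. The converse uses data processing and Fano's inequality. The lifting step is studied for stationary $\bar d$-continuous computations in \cite{Simon12}. The expanded treatment \cite{Simon16} also proceeds through an extension of Feinstein's theorem. The recent work \cite{Liu26} concerns a different model, with an unreliable receiver. The detailed comparisons below refer to the text of \cite{Simon11}.

The proof given here selects the inputs of $F$ directly. One averaging step shows both that they are decodable and that there are enough of them. This removes the appeal to a channel coding theorem, the virtual channel, the lifting step and all lower bounds on sizes of typical sets. A single typicality tolerance is used. The converse is a change of measure followed by a sum over outputs.

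The tools are classical. The greedy selection adapts Feinstein's maximal code argument \cite{Feinstein54}, which is the case $L=1$, $\varphi=\mathrm{id}$ of Lemma~\ref{LemmaSelection}. Grouping codewords into clouds is the idea of superposition coding \cite{Cover72}, and maximal codes are used for multiuser problems in \cite{CsiszarKorner11}. The converse is in the manner of Wolfowitz \cite{Wolfowitz57} and of Verd\'u and Han \cite{VerduHan94}. The contribution is the short route from these ideas to Simon's theorem.

Section~\ref{SectionModel} fixes the model. Section~\ref{SectionCapacity} contains the coding lemma and the definition of capacity. Codes are described in Section~\ref{SectionReliable}, and the theorem and its converse are proved in Section~\ref{SectionTheorem}. Section~\ref{SectionDiscussion}, on which the proofs do not depend, shows why the conventions are needed.

\section{Model for Noisy Computation}\label{SectionModel}

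Alphabets are finite, processes are one-sided and logarithms are natural. The first $n$ letters of a process $W$ are denoted $W^n$. With $\sigma$ the shift, $W$ is {\em AMS} if the averages $\frac1n\sum_{j<n}\Pr(\sigma^jW\in E)$ converge for every event $E$; the limit is its stationary mean. It is {\em ergodic} if shift-invariant events have probability $0$ or $1$.

The perfect function is a map $f:A^{\mathbb N}\to B^{\mathbb N}$ and the device is a channel $F$ from $A^{\mathbb N}$ to $C^{\mathbb N}$. A source $X$ gives a desired output $Y=f(X)$ and an actual output $Z=F(X)$. As in the codes of \cite{Simon11}, perfect functions act on blocks: $Y^n=f^n(X^n)$ for a map $f^n:A^n\to B^n$.

The source $X$ is called {\em admissible} if $X$ and the pair $(Y,Z)$ are AMS and ergodic. The marginals $Y$ and $Z$ then have these properties too. Admissibility is part of the standing assumptions of \cite{Simon11}.

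The letter $P$ denotes the law of $(X^n,Y^n,Z^n)$, as well as its marginals and conditionals. On an input block $x$ with $P(x)>0$, the device acts through the induced channel $P(z|x)$, again as in \cite{Simon11}.

\section{Capacity of a Noisy Computation}\label{SectionCapacity}

The following form of the Shannon--McMillan--Breiman theorem is recalled from \cite{GrayKieffer80,Gray11}.

\begin{theorem}[Asymptotic equipartition]\label{TheoremAEP}
Let $W$ be an AMS and ergodic process on a finite alphabet. The entropy rate $\Hb(W)=\lim H(W^n)/n$ exists and equals that of the stationary mean. Moreover, $-\frac1n\log P_{W^n}(W^n)\to\Hb(W)$ in probability.
\end{theorem}

Given a tolerance $\delta>0$, a word $w$ of length $n$ is {\em typical} for $W$ if
$$
e^{-n(\Hb(W)+\delta)}\le P_{W^n}(w)\le e^{-n(\Hb(W)-\delta)} .
$$
For fixed $\delta$, the word $W^n$ is thus typical with probability tending to $1$. Conditional entropy rates are differences of entropy rates.

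\begin{definition}[\cite{Simon11}]
For an admissible source $X$, put
$$
I=\Hb(Y)-\Hb(Y|Z),\qquad J=\Hb(X|Y).
$$
The {\em typical input rate} of $X$ is
$$
\Bb(X,f,F)=I+J=\Hb(X)-\Hb(Y|Z).
$$
\end{definition}

The coding lemma involves only finite sets. For a set $T$ of pairs $(x,z)$, write $T_x=\{z:(x,z)\in T\}$.

\begin{lemma}[Greedy selection]\label{LemmaSelection}
Let $P$ be a law on a finite set of pairs $(x,z)$, and let $y=\varphi(x)$ be a function of $x$. Let $T$ be a set of pairs of positive probability on which
\begin{equation}\label{EqBounds}
P(z)\le\alpha P(z|y),\qquad P(x|y)\le\beta ,
\end{equation}
where $\alpha,\beta>0$. Let $M,L$ be positive integers such that
\begin{equation}\label{EqBudget}
P(T^c)+(M-1)\alpha+(L-1)\beta<\epsilon<1 .
\end{equation}
Then there are distinct $y_1,\dots,y_M$, disjoint sets $\Gamma_1,\dots,\Gamma_M$ and $L$-element sets $A_i\subseteq\varphi^{-1}(y_i)$ such that
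$$
P(T_x\cap\Gamma_i\,|\,x)\ge1-\epsilon\quad\text{for all $i$ and all }x\in A_i .
$$
\end{lemma}

\begin{IEEEproof}
Let $D(y)$ be the union of the $T_x$ with $\varphi(x)=y$. Summing the first bound of (\ref{EqBounds}) gives $P\{z\in D(y)\}\le\alpha$.

Suppose that $m<M$ triples $(y_i,A_i,\Gamma_i)$ have been chosen, and that $\Gamma=\bigcup_{i\le m}\Gamma_i$ equals $\bigcup_{i\le m}D(y_i)$. Call $x$ {\em free} if $P(x)>0$ and $P(T_x\setminus\Gamma\,|\,x)\ge1-\epsilon$. Then
\begin{align*}
1-P(T^c)-(M-1)\alpha&\le P\{(x,z)\in T,\ z\notin\Gamma\}\\
&\le P\{x\text{ is free}\}+1-\epsilon .
\end{align*}
By (\ref{EqBudget}), $P\{x\text{ is free}\}>(L-1)\beta$. Hence some $y$ satisfies $P\{x\text{ is free}\,|\,y\}>(L-1)\beta$. A free $x\in\varphi^{-1}(y)$ has $T_x\neq\emptyset$, so $P(x|y)\le\beta$. There are therefore at least $L$ of them.

Let $A_{m+1}$ consist of $L$ of these points, and set $y_{m+1}=y$ and $\Gamma_{m+1}=D(y)\setminus\Gamma$. For $x\in A_{m+1}$, the set $T_x\cap\Gamma_{m+1}=T_x\setminus\Gamma$ has the required probability. In particular $D(y)\not\subseteq\Gamma$, so $y$ is new.
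\end{IEEEproof}

\begin{definition}[\cite{Simon11}]
The {\em typical input capacity} $C_f(F)$ is the supremum of $\Bb(X,f,F)$ over admissible sources $X$.
\end{definition}

\section{Reliable computation}\label{SectionReliable}

The device is used to evaluate a second function $g$ on a source $X'$. The pair $(X',g)$ is called a {\em task} if $g$ acts on blocks through maps $g^k$ and both $X'$ and $g(X')$ are AMS and ergodic. Put
$$
a=\Hb(g(X')),\qquad b=\Hb(X'|g(X')),
$$
so that $\Hb(X')=a+b$.

Fix a task, an admissible source $X$, lengths $k,n$ and a tolerance $\delta$. Let $S$ be the set of words $x'$ of length $k$ such that $x'$ and $g^k(x')$ are typical. Let $T$ be the set of pairs $(x,z)\in A^n\times C^n$ of positive probability such that, with $y=f^n(x)$, each of $x$, $y$, $z$ and $(y,z)$ is typical. By Theorem~\ref{TheoremAEP}, for fixed $\delta$,
\begin{equation}\label{EqAEP}
\lim_{k\to\infty}\Pr(X'^k\in S)=1,\qquad\lim_{n\to\infty}P(T)=1 .
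\end{equation}

A {\em code based on $X$} has the three stages of \cite{Simon11}. The injectivity requirements are there to keep the encoder and the decoder from doing the computation themselves.
\begin{itemize}
\item {\bf encoding}: an injection $\cU:S\to A^n$ is applied. Each codeword $x=\cU(x')$ is typical, and $f^n(x)$ belongs to a list $y_1,\dots,y_M$ of distinct typical words.
\item {\bf noisy computation}: the device outputs $z$ with probability $P(z|x)$.
\item {\bf decoding}: there are disjoint sets $\Gamma_1,\dots,\Gamma_M\subseteq C^n$ and an injection $\cV$ on $\{y_1,\dots,y_M\}$ with
\begin{equation}\label{EqCompatible}
\cV(f^n(\cU(x')))=g^k(x')\quad\text{for all }x'\in S .
\end{equation}
The decoder returns $\cV(y_i)$ when $z\in\Gamma_i$.
\end{itemize}
Since $P(x|y)=P(x)/P(y)$, the condition on codewords is the conditional typicality of \cite{Simon11}, up to a factor $2$ in $\delta$.

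A run on $x'\in S$ {\em succeeds} if the decoder returns $g^k(x')$ and $(\cU(x'),z)\in T$. The {\em maximal error} is the largest probability, over $x'\in S$, that the run does not succeed.

The model of \cite{Simon11} asks for typical codewords and outputs; typicality of the pair $(y,z)$ is made explicit here. This strengthens the direct theorem. For the converse, the proof in \cite{Simon11} assumes more: it gives the desired and actual outputs of the coded system the law of $(Y^n,Z^n)$, which makes them jointly typical with probability tending to $1$.

\section{The coding theorem and its converse}\label{SectionTheorem}

\begin{definition}
The {\em rate} of a code is $k\Hb(X')/n$. A number $R$ is {\em achievable for a task} if there are codes, one for each large $n$, whose rates tend to $R$, whose tolerances and maximal errors tend to $0$, and for which $\Pr(X'^k\in S)\to1$. It is {\em achievable with respect to $f$} if it is achievable for some task.
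\end{definition}

\begin{theorem}\label{TheoremCoding}
Every rate $0\le R<C_f(F)$ is achievable with respect to $f$. More precisely, let $X$ be any admissible source, $(X',g)$ any task, and $t>0$ such that
\begin{enumerate}
\item $ta<I$, or $g$ is constant;
\item $tb<J$, or every $g^k$ is injective.
\end{enumerate}
Then $t\Hb(X')$ is achievable for this task by codes based on $X$.
\end{theorem}

\begin{IEEEproof}
Let $k=\lfloor tn\rfloor$. Split $S$ into classes $S_1,\dots,S_M$ according to the value of $g^k$, and let $L$ be the largest class size. Each of the $M$ values has probability at least $e^{-k(a+\delta)}$. Given its value, each word of $S$ has probability at least $e^{-k(b+2\delta)}$. Thus
$$
M\le e^{tn(a+\delta)},\qquad L\le e^{tn(b+2\delta)} .
$$
By the definition of $T$, the bounds (\ref{EqBounds}) hold with $\varphi=f^n$ and
$$
\alpha=e^{-n(I-3\delta)},\qquad\beta=e^{-n(J-2\delta)} .
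$$
For any small enough $\delta$, condition 1 gives $M\alpha\to0$ or $M=1$, and condition 2 gives $L\beta\to0$ or $L=1$. With (\ref{EqAEP}), this yields (\ref{EqBudget}) for any $\epsilon\in(0,1)$ and all large $n$.

Apply Lemma~\ref{LemmaSelection}. Let $\cU$ inject $S_i$ into $A_i$, and let $\cV(y_i)$ be the value of $g^k$ on $S_i$. This is a code of maximal error at most $\epsilon$. Letting $\delta$ and $\epsilon$ tend to $0$ slowly with $n$ proves the second assertion.

For the first, choose $X$ with $R<I+J$ and put $\theta=R/(I+J)$. Let $X'$ be an i.i.d.\ sequence of pairs whose two components are independent, with entropies $\theta I$ and $\theta J$. A component of entropy $0$ is given a one-letter alphabet. Let $g$ keep the first components. Both conditions hold with $t=1$, and $\Hb(X')=R$.
\end{IEEEproof}

The proof in \cite{Simon11} starts from a given task, ties $n/k$ to the ratio $\gamma=b/J$, and assumes that the resulting rate is below $\Bb(X,f,F)$. That form of the theorem follows at once.

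\begin{corollary}
Consider a task and an admissible source with $b,J>0$, and put $\gamma=b/J$ and $R=\Hb(X')/\gamma$. If $R<\Bb(X,f,F)$, or if equality holds and $I>0$, then every rate in $(0,R]$ is achievable for this task.
\end{corollary}

\begin{IEEEproof}
Since $R=a/\gamma+J$, in both cases $a/\gamma\le I$ and $I>0$. Every $0<t<1/\gamma$ therefore satisfies $ta<I$ and $tb<J$. The endpoint is reached by letting $t$ tend to $1/\gamma$ slowly with $n$.
\end{IEEEproof}

\begin{theorem}\label{TheoremConverse}
No rate above $C_f(F)$ is achievable, for any task. More precisely, for a code of rate $R$ based on an admissible source $X$, the probability $p$ that $X'^k\in S$ and the run succeeds satisfies
\begin{equation}\label{EqConverse}
p\le e^{-n(R-\Bb(X,f,F))+(k+3n)\delta}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $x'\in S$ and $x=\cU(x')$, typicality of both words gives
$$
\Pr(X'^k=x')\le\lambda P(x),\quad
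\lambda=e^{n(\Hb(X)+\delta)-k(\Hb(X')-\delta)} .
$$
By (\ref{EqCompatible}) and the injectivity of $\cV$, an output $z\in\Gamma_i$ is decoded correctly only if $f^n(x)=y_i$. As $\cU$ is injective,
$$
p\le\lambda\sum_{i=1}^M\ \sum_{z\in\Gamma_i}\ 
\sum_{\substack{x:\ f^n(x)=y_i\\ (x,z)\in T}}P(x,z).
$$
If the innermost sum is not empty, then $z$ and $(y_i,z)$ are typical, and that sum is at most
$$
P(y_i,z)\le e^{-n(\Hb(Y|Z)-2\delta)}P(z).
$$
The $\Gamma_i$ are disjoint, so $p\le\lambda e^{-n(\Hb(Y|Z)-2\delta)}$. This is (\ref{EqConverse}).

If the rates of a sequence of codes converge to a limit above $C_f(F)$, then $\Hb(X')>0$ and $k/n$ is bounded. By (\ref{EqConverse}), $p\to0$ once $\delta$ is small enough, even if $X$ changes with $n$. Achievability would require $p\to1$.
\end{IEEEproof}

In particular, above capacity and for small $\delta$, if $X'^k\in S$ and the run lies in $T$ with probability tending to $1$, then the probability of a decoding error tends to $1$. The conclusion of \cite{Simon11} is that it does not tend to $0$.

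\section{Discussion and conclusion}\label{SectionDiscussion}

Three points of the formulation differ from a literal reading of \cite{Simon11}. In each case the literal statement has a counterexample.

{\em The task must be matched to the device.} Let $A=\{0,1\}^2$, let $f(u,v)=u$ letter by letter, and let $F$ have a constant output. Then $C_f(F)=\log2$. The decoder learns nothing, so no task with $a>0$ can be computed at a positive rate. Hence $R<C_f(F)$ cannot imply achievability for every task.

{\em Codewords must be selected within a preimage.} Lemma~1 of \cite{Simon11} asserts that all words of $(f^n)^{-1}(y_i)$ can be made decodable. Its proof treats $X^n\to Y^n\to Z^n$ as a Markov chain, which the model does not guarantee. Keep $f$ as above, and let $F$ output $u$ if $v=0$ and an erasure if $v=1$. A uniform i.i.d.\ source has $I=\frac12\log2>0$. Yet every preimage contains a typical word that is erased completely, so no two whole preimages have disjoint decoding sets. Lemma~\ref{LemmaSelection} guarantees decoding for the words actually used, which is all that the coding theorem needs.

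{\em The converse needs more than separate typicality.} Let $f$ be the identity on binary sequences, and let $N$ be a sequence of fair independent bits, independent of the input. Let $m\le\infty$ be the position of the first $1$ in the input. The device outputs $Z_j=X_j$ if $m<j\le m^2$, and $Z_j=N_j$ otherwise.

If $X$ is AMS and ergodic, so is $(X,N)$, the hookup of $X$ with a memoryless channel \cite{Gray11}. The process $(X,Z)$ differs from $(X,N)$ in finitely many places. It is therefore AMS and ergodic with the same stationary mean. Thus $I=J=0$ for every such $X$, and $C_f(F)=0$.

Now let $X$ be uniform and i.i.d. Then so is $Z$, and every input word and every output word is typical. With $m=\lceil\sqrt n\,\rceil$, the codewords $0^{m-1}1w$ convey the $n-m$ bits of $w$ without error. For $g$ the identity on fair bits, the rate tends to $\log2>C_f(F)$. Only the joint typicality of $(y,z)$ fails.

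This last phenomenon does not occur when $f$ acts letter by letter and $F$ is memoryless. In that case the weak converse needs no typicality of codewords or outputs. Indeed, take a code whose decoding error probability, given $X'^k\in S$, is $\epsilon$. Let $X$ concatenate independent copies of $\cU(X'^k)$ conditioned on this event. Then $(X,Y,Z)$ has i.i.d.\ blocks of length $n$, so $X$ is admissible. Injectivity and Fano's inequality give
\begin{align*}
nC_f(F)&\ge H(X^n)-H(Y^n|Z^n)\\
&\ge k(\Hb(X')-\delta)+\log\Pr(X'^k\in S)\\
&\qquad-\log2-n\epsilon\log|B| .
\end{align*}
If $\delta,\epsilon\to0$ and $\Pr(X'^k\in S)\to1$, the limiting rate is thus at most $C_f(F)$.

The two terms of the typical input rate correspond to the two bounds in (\ref{EqBounds}): about $e^{nI}$ results can be told apart, and each can be given about $e^{nJ}$ reliable inputs. In Theorems~\ref{TheoremCoding} and~\ref{TheoremConverse}, the AMS and ergodic assumptions serve only to provide the entropy rates and the limits (\ref{EqAEP}).

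\end{document}
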